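# Global convergence of an SQP method for convex constraints without the Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Solodov proved that a safeguarded linesearch sequential quadratic programming (SQP) method has bounded iterates, all of whose accumulation points are stationary. His theorem requires convex constraints, the Slater condition, a bounded feasible set and locally Lipschitz derivatives. We remove the last three requirements by changing the penalty update and the safeguard. The subproblem and the Armijo linesearch are the classical ones, with bounded and uniformly positive definite matrices. When the penalty parameter is increased, the method restarts from the best of a list of stored points. If the data are continuously differentiable, the constraints are convex and consistent, and the objective has bounded level sets on the feasible set, then the iterates are bounded and every accumulation point is feasible and admits no feasible direction of first-order descent. Lagrange multipliers need not exist. Under a local error bound, and in particular under the Slater condition, only finitely many restarts occur. We also give an example showing that Solodov's theorem is false without the Slater condition, and that no other choice of penalty parameters giving descent can repair it.

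**Keywords** Sequential quadratic programming · Global convergence · Degenerate constraints · Linesearch · Slater condition

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

in which $f$ and the $g_i$ are continuously differentiable on $\mathbb R^n$, each $g_i$ is convex, and $D\neq\emptyset$. The objective may be nonconvex.

At an iterate $x^k$, the SQP method (see [9] and [13, Chap. 18]) finds the solution $d^k$ of

$$\begin{aligned}&\text{minimize } \langle f'(x^k),d\rangle+\tfrac12\langle H_kd,d\rangle\\ &\text{subject to } g_i(x^k)+\langle g_i'(x^k),d\rangle\le0,\quad i=1,\dots,m.\end{aligned}\tag{2}$$

We write $q_k$ for the optimal value of (2). The symmetric matrices $H_k$ are chosen by the user so that, for some fixed $c_2\ge c_1>0$,

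$$c_1\|d\|^2\le\langle H_kd,d\rangle\le c_2\|d\|^2\quad\forall d\in\mathbb R^n.\tag{3}$$

Progress is measured by the penalty function

$$\psi_\beta(x)=f(x)+\beta p(x),\qquad p(x)=\sum_{i=1}^m\max\{0,g_i(x)\},\tag{4}$$

and, for a given $\sigma\in(0,1)$, a stepsize $\alpha$ is accepted when

$$\psi_{\beta_k}(x^k+\alpha d^k)\le\psi_{\beta_k}(x^k)+\sigma\alpha\Delta_k,\qquad \Delta_k=q_k-\beta_kp(x^k).\tag{5}$$

Solodov [15] obtained a convergence theorem for this scheme that assumes nothing about the primal or dual iterates. He added a safeguard which forbids $p$ to grow once it exceeds a threshold. By [15, Theorem 1], the iterates are then bounded and all their accumulation points satisfy the Karush–Kuhn–Tucker (KKT) conditions, provided that

- (S1) the Slater condition holds: $g_i(\hat x)<0$ for some $\hat x$ and all $i$;
- (S2) $D$ is bounded;
- (S3) $f'$ and $g'$ are Lipschitz-continuous on bounded sets.

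The most important of these is (S1), because it bounds the multipliers and so makes $\beta_k$ eventually constant. It fails whenever $D$ has empty interior, for instance when the constraints contain or imply an equation.

Without (S1), a minimizer need not be a KKT point. We therefore call $\bar x$ *stationary* if

$$\bar x\in D,\qquad\langle f'(\bar x),y-\bar x\rangle\ge0\quad\forall y\in D.\tag{6}$$

All local minimizers and all KKT points are stationary. Under (S1), condition (6) is equivalent to the KKT conditions, and for convex $f$ it is equivalent to global optimality.

Our main result, Theorem 1, concerns an SQP method with a different safeguard. It gives boundedness of the iterates and stationarity of *every* accumulation point, with (S1)–(S3) replaced by the single assumption

$$\{x\in D\mid f(x)\le c\}\ \text{ is bounded for each } c\in\mathbb R.\tag{7}$$

This assumption follows from (S2), and it places no restriction on $f$ outside $D$. It holds for every convex program with a nonempty bounded solution set. It also holds for

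$$\text{minimize } x_1+x_1^3+x_2^2\quad\text{subject to } x_1^2\le0.\tag{8}$$

In (8) the feasible set is unbounded, each $\psi_\beta$ is unbounded below, and there is no KKT point. The solution $0$ is the only stationary point, so our method converges to it from any starting point.

Let us compare this with results obtained since [15] and elsewhere. Bolte and Pauwels [3] proved convergence of the whole sequence for penalty variants of SQP with semialgebraic or tame data. They use a condition of Mangasarian–Fromovitz type, which for (1) implies (S1), together with compactness assumptions and a lower bound on $f$. Methods with relaxed or penalized subproblems [4, 5, 7] need no constraint qualification, but then admit Fritz John points as limits. When (S1) fails, every feasible point of (1) is a Fritz John point, so this outcome carries no information about $f$. For stabilized SQP methods [8, 17], if the iterates are assumed bounded, *some* accumulation point satisfies a sequential optimality condition or is stationary for the infeasibility. All these works allow nonconvex constraints, which we do not. For convex constraints, however, we know of no earlier SQP theorem that gives (6) at every accumulation point without any regularity assumption.

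Constraints violating (S1) also arise in simple bilevel optimization, where complexity bounds for approximate stationarity with a nonconvex objective are available [10, 12]. We obtain a bound of that kind as a by-product, and do not claim that its order is best possible.

The difficulty is that, without (S1), the penalty parameter may have to grow indefinitely. Each increase raises the current value of the penalty function. These rises can tend to zero and still have an infinite sum. The iterates may then climb slowly through nearly stationary points, fall back through nonstationary ones, and repeat this forever. Theorem 2 shows that such cycling does occur, even under (S2) and (S3), both for the method of [15] and for any other penalty rule that gives descent.

To prevent it, we store the points at which the penalty parameter had to be increased. At each later increase we move the stored points closer to $D$ and continue from the best of them. Each stored point converges to a feasible point near its original position, and the objective value there is an asymptotic upper bound for the penalty values. Together these bounds force the penalty values to converge, whatever the sum of the rises.

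Several ingredients are known. The test for increasing $\beta_k$ is a form of the multiplier-free rule in [13, Sect. 18.3]. Stored points are moved by Polyak's step [14]. Restarting from a *known feasible* point in order to bound penalty values is used by Lu and Zhang [11]. Resetting when the iterates leave a growing ball is the expanding truncation device of stochastic approximation [6]. What we add is the list of infeasible points that are improved simultaneously, and the convergence argument based on it.

## 2 SQP algorithm with restarts and its global convergence

Throughout this section the data are as described after (1), and (3) holds. By convexity, $y-x^k$ is feasible in (2) for every $y\in D$. Hence $d^k$ exists and is unique. Since the constraints of (2) are linear, there is a multiplier $\mu^k\in\mathbb R^m_+$ with

$$f'(x^k)+H_kd^k+\sum_{i=1}^m\mu_i^kg_i'(x^k)=0,\tag{9}$$

$$\mu_i^k\big(g_i(x^k)+\langle g_i'(x^k),d^k\rangle\big)=0,\quad i=1,\dots,m.\tag{10}$$

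For $z\in D$ put $T(z)=z$. For $z\notin D$, let $i$ be the first index maximizing $g_i(z)$, and put

$$T(z)=z-\frac{g_i(z)}{\|g_i'(z)\|^2}\,g_i'(z).\tag{11}$$

Here $g_i'(z)\ne0$, since otherwise the convex function $g_i$ would be positive everywhere.

**Algorithm 1** (SQP with restarts)

Choose $x^0\in\mathbb R^n$, $\beta_0>0$, $R_0>0$ and $\sigma,\theta\in(0,1)$. Create a list with one entry, called the *root*, whose value is $x^0$. Set $k:=0$ and $j:=0$.

1. Choose $H_k$ and solve (2). If $d^k=0$, stop.
2. Go to Step 3 if
$$\|x^k\|\le R_k\quad\text{and}\quad q_k\le\tfrac12\beta_kp(x^k),\tag{12}$$
and to Step 4 otherwise.
3. (*Linesearch*) Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ satisfying (5). Set $x^{k+1}=x^k+\alpha_kd^k$, $\beta_{k+1}=\beta_k$, $R_{k+1}=R_k$, and go to Step 5.
4. (*Restart*) Set $j:=j+1$ and $\beta_{k+1}=2\beta_k$.
   - (a) If $\|x^k\|\le R_k$, append $x^k$ to the list and set $R_{k+1}=R_k$. Otherwise delete all entries except the root and set $R_{k+1}=2R_k$. In the latter case the restart is called a *reset*.
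   - (b) For each entry $z$, repeat $z:=T(z)$ as long as $\beta_{k+1}p(z)>1/j$.
   - (c) Let $x^{k+1}$ be an entry with the least value of $\psi_{\beta_{k+1}}$. This entry remains in the list.
5. Set $k:=k+1$ and return to Step 1.

Between restarts this is the classical method, and the list is not used. A restart involves no additional quadratic programs. The list has at most $1+\log_2(\beta_k/\beta_0)$ entries. No feasible point has to be known, and the multipliers do not enter the algorithm.

We begin with two estimates whose constants do not depend on $\mu^k$. The first one appears in the proof of [15, Proposition 2].

**Proposition 1** *For every $y\in D$,*

$$q_k\le\langle f'(x^k),y-x^k\rangle+\tfrac{c_2}2\|y-x^k\|^2.\tag{13}$$

*For every bounded set $X$ there is $C>0$ such that $x^k\in X$ implies*

$$\|d^k\|\le C,\qquad q_k+\tfrac12\langle H_kd^k,d^k\rangle=\langle\mu^k,g(x^k)\rangle\le C\operatorname{dist}(x^k,D).\tag{14}$$

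*Proof* Inequality (13) follows from (3) and the feasibility of $y-x^k$ in (2). For a fixed $y$, it bounds $q_k$ from above when $x^k\in X$. As $q_k\ge\frac{c_1}2\|d^k\|^2-\|f'(x^k)\|\|d^k\|$, this bounds $d^k$, and hence also $f'(x^k)+H_kd^k$.

Multiplying (9) by $d^k$ and using (10) gives the equality in (14). By convexity and (9), for every $y\in\mathbb R^n$,

$$\langle\mu^k,g(x^k)-g(y)\rangle\le-\sum_{i=1}^m\mu_i^k\langle g_i'(x^k),y-x^k\rangle=\langle f'(x^k)+H_kd^k,y-x^k\rangle.\tag{15}$$

Let $y$ be the projection of $x^k$ onto $D$. Then $\langle\mu^k,g(y)\rangle\le0$, and the last inequality in (14) follows. □

The next statement collects the standard properties of (11).

**Proposition 2** *For all $z\in\mathbb R^n$ and $y\in D$,*

$$\|T(z)-y\|^2\le\|z-y\|^2-\|T(z)-z\|^2.\tag{16}$$

*The iterates $T^t(z)$ converge as $t\to\infty$ to a point $\pi(z)\in D$, and $\|\pi(z)-z\|\le2\operatorname{dist}(z,D)$.*

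*Proof* For $z\notin D$, the point $T(z)$ is the projection of $z$ onto the halfspace $\{x\mid g_i(z)+\langle g_i'(z),x-z\rangle\le0\}$, which contains $D$. This gives (16). Thus $\{T^t(z)\}$ is bounded and its steps tend to zero. By (11), at every infeasible point we have

$$p(z)\le m\|g_i'(z)\|\,\|T(z)-z\|.\tag{17}$$

Consequently $p(T^t(z))\to0$, and the sequence has an accumulation point in $D$. By (16) its distance to that point is nonincreasing, so it converges. Finally, (16) shows that $\pi(z)$ is no farther than $z$ from the projection of $z$ onto $D$. The triangle inequality completes the proof. □

We can now verify that each iteration can be carried out.

**Proposition 3** *If $d^k=0$, then $x^k$ is a KKT point of (1). Otherwise iteration $k$ is well defined. If it is a linesearch iteration, then*

$$-\Delta_k\ge\max\{\tfrac12\beta_kp(x^k),\,-q_k\}>0.\tag{18}$$

*Moreover, for every bounded set $X$ and all $a,\beta>0$ there is $\bar\alpha>0$ such that $\alpha_k\ge\bar\alpha$ at all linesearch iterations with $x^k\in X$, $\beta_k=\beta$ and $\Delta_k\le-a$.*

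*Proof* The first claim follows from (9), (10) and the feasibility of $d^k$ in (2). Step 4(b) is finite by Proposition 2.

Suppose that Step 3 is reached. The first inequality in (18) follows from (12) and the definition of $\Delta_k$. The second is clear if $p(x^k)>0$. If $p(x^k)=0$, then $d=0$ is feasible but not optimal in (2), so $q_k<0$.

Let $x^k\in X$. By (14), the segment $[x^k,x^k+d^k]$ lies in a ball determined by $X$. Let $\omega$ be a common nondecreasing modulus of continuity of $f'$ and the $g_i'$ on this ball. For $\alpha\in(0,1]$, the mean value theorem and the constraints of (2) give

$$\begin{aligned}f(x^k+\alpha d^k)&\le f(x^k)+\alpha\langle f'(x^k),d^k\rangle+\alpha\|d^k\|\,\omega(\alpha\|d^k\|),\\ g_i(x^k+\alpha d^k)&\le(1-\alpha)g_i(x^k)+\alpha\|d^k\|\,\omega(\alpha\|d^k\|).\end{aligned}$$

Taking positive parts in the second line and summing, we obtain

$$\psi_{\beta_k}(x^k+\alpha d^k)-\psi_{\beta_k}(x^k)\le\alpha\Big(\Delta_k-\tfrac{c_1}2\|d^k\|^2+(1+m\beta_k)\|d^k\|\,\omega(\alpha\|d^k\|)\Big).\tag{19}$$

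Hence (5) holds whenever $(1+m\beta_k)C\omega(\alpha C)\le(1-\sigma)|\Delta_k|$. Since $\omega(t)\to0$ as $t\to0$, the linesearch is finite and the uniform bound follows. □

In the rest of this section the algorithm is assumed not to stop, and we write

$$v_k=\psi_{\beta_k}(x^k).$$

Linesearch iterations decrease $v_k$, whereas restarts may increase it. The purpose of the list is the following bound.

**Proposition 4** *Suppose that there are infinitely many restarts. If an entry joins the list with value $z$ and is never deleted, then its values converge to $\pi(z)$, and*

$$\limsup_{k\to\infty}v_k\le f(\pi(z)).\tag{20}$$

*Proof* For large $j$, let $z^j$ be the value of this entry after the $j$th restart. Then $z^j=T^{t_j}(z)$ with $t_j$ nondecreasing, and $p(z^j)\le1/(j\beta_0)$. If $t_j\to\infty$, then $z^j\to\pi(z)$. Otherwise $z^j$ is eventually constant. Its value is then feasible, hence fixed by $T$, hence equal to $\pi(z)$.

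If the $j$th restart occurs at iteration $k$, Steps 4(b) and 4(c) give $v_{k+1}\le f(z^j)+1/j$. The same bound holds for all subsequent $v_l$, up to and including the index of the next restart. Letting $j\to\infty$ proves (20). □

Applied to the root, this bound keeps the iterates in a bounded set.

**Proposition 5** *If (7) holds, then $\{x^k\}$ is bounded.*

*Proof* Suppose that $\{x^k\}$ is unbounded. Then there are infinitely many resets, and $\beta_k\to\infty$. Put $y=\pi(x^0)$ and $c=f(y)+1$. By Proposition 4, the root converges to $y$, and $v_k\le c$ for all large $k$.

By (7), there is a closed ball $B$, with centre $y$ and radius $r$, whose interior contains $\{x\in D\mid f(x)\le c\}$. Take $C$ from Proposition 1 for $X=B$, and let

$$S=\{x\mid r\le\|x-y\|\le r+C\}.$$

The function $p$ is positive on the compact set $\{x\in S\mid f(x)\le c\}$. Therefore $\psi_\beta>c$ on all of $S$ when $\beta$ is large. It follows that $x^k\notin S$ for all large $k$.

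Choose a reset $k_0$ so late that the root lies in $B$ after it, and that $x^k\notin S$ for all $k>k_0$. We claim that at the start of each iteration $k>k_0$, the point $x^k$ and all entries of the list lie in $B$. This is true for $k=k_0+1$, because the root is then the only entry and equals $x^k$.

Assume the claim for some $k>k_0$. A linesearch iteration leaves the list unchanged and gives $\|x^{k+1}-y\|\le r+C$. Since $x^{k+1}\notin S$, we get $x^{k+1}\in B$. A restart also preserves the claim, because $T(B)\subset B$ by (16). Thus $x^k\in B$ for all $k>k_0$, a contradiction. □

Applied to the other entries, the same bound makes the penalty values converge. In our analysis this fact takes the place of an eventually constant penalty parameter.

**Proposition 6** *If $\{x^k\}$ is bounded, then there are finitely many resets, $\{v_k\}$ has a finite limit, and $p(x^k)\to0$ and $\operatorname{dist}(x^k,D)\to0$. If in addition there are finitely many restarts, then $\Delta_k\to0$.*

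*Proof* Each reset doubles $R_k$, so their number is finite. The values $v_k\ge f(x^k)$ are bounded below. Also, for a bounded sequence, $p(x^k)\to0$ implies $\operatorname{dist}(x^k,D)\to0$ by compactness.

Suppose first that there are finitely many restarts. Then $\beta_k$ is eventually constant and $\{v_k\}$ is eventually decreasing, hence convergent. By (5), $\alpha_k\Delta_k\to0$. The stepsize bound in Proposition 3 then gives $\Delta_k\to0$, and (18) gives $p(x^k)\to0$.

Suppose now that there are infinitely many restarts. By (20) for the root, $\bar v=\limsup v_k$ is finite. Thus $\beta_kp(x^k)=v_k-f(x^k)$ is bounded. Since $\beta_k\to\infty$, we again have $p(x^k)\to0$.

Let $M$ be a Lipschitz constant of $f$ on a ball containing all $x^k$ and $\pi(x^k)$. If $k$ is a restart later than all resets, then $x^k$ joins the list and is never deleted. Propositions 4 and 2 yield

$$\bar v\le f(\pi(x^k))\le f(x^k)+2M\operatorname{dist}(x^k,D)\le v_k+2M\operatorname{dist}(x^k,D).$$

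For any large $l$, let $k(l)$ be the first restart index with $k(l)\ge l$. Then

$$v_l\ge v_{k(l)}\ge\bar v-2M\operatorname{dist}(x^{k(l)},D).$$

Hence $\liminf v_l\ge\bar v$, and $v_l\to\bar v$. □

We are ready for the main result.

**Theorem 1** *Let $f$ and $g$ be continuously differentiable on $\mathbb R^n$, let each $g_i$ be convex, let $D\ne\emptyset$, and let (7) hold. Let the matrices $H_k$ satisfy (3).*

*Then Algorithm 1 either stops at a KKT point of (1), or generates a bounded sequence $\{x^k\}$, every accumulation point of which is stationary in the sense of (6).*

*Proof* Suppose that the algorithm does not stop. By Propositions 5 and 6, $\{x^k\}$ is bounded, its accumulation points are feasible, and $\{v_k\}$ converges. By (14), there is $C$ with $\|d^k\|\le C$ for all $k$.

Let $\bar x$ be an accumulation point that is not stationary, so that $\langle f'(\bar x),y-\bar x\rangle<0$ for some $y\in D$. Moving $y$ towards $\bar x$ within the convex set $D$, we may assume that

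$$\langle f'(\bar x),y-\bar x\rangle+\tfrac{c_2}2\|y-\bar x\|^2<0.$$

By (13) and continuity, there are $a,r>0$ such that $q_k\le-a$ whenever $x^k$ lies in $U=\{x\mid\|x-\bar x\|\le2r\}$.

Consider only indices later than all resets. If $x^k\in U$, then (12) holds, whatever the value of $\beta_k$. So $k$ is a linesearch iteration with $\Delta_k\le-a$, and

$$v_k-v_{k+1}\ge\sigma a\alpha_k\ge\frac{\sigma a}{C}\|x^{k+1}-x^k\|.\tag{21}$$

The iterates cannot remain in $U$ from some index on. If they did, $\beta_k$ would be eventually constant, Proposition 3 would bound $\alpha_k$ away from zero, and (21) would give $v_k\to-\infty$.

There are arbitrarily large $k$ with $\|x^k-\bar x\|\le r$. For such $k$, let $l>k$ be the first index with $x^l\notin U$. Summing (21) from $k$ to $l-1$ gives

$$v_k-v_l\ge\frac{\sigma a}C\|x^l-x^k\|\ge\frac{\sigma ar}C.$$

This contradicts the convergence of $\{v_k\}$. □

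We record three consequences. The first provides a stopping test. The second recovers the conclusions of [15] for Algorithm 1 under (S1) and (7), without (S2) or (S3). The third bounds the work in terms of the computable quantity

$$E_k=\max\{p(x^k),-q_k\}.$$

By (13), $E_k\le\varepsilon$ certifies that $p(x^k)\le\varepsilon$ and that $\langle f'(x^k),y-x^k\rangle+\frac{c_2}2\|y-x^k\|^2\ge-\varepsilon$ for all $y\in D$.

**Corollary 1** *Under the assumptions of Theorem 1, every infinite run has the following properties.*

*(a) The residual $\|f'(x^k)+\sum_i\mu_i^kg_i'(x^k)\|+p(x^k)+|\langle\mu^k,g(x^k)\rangle|$ and the quantity $E_k$ tend to zero along a subsequence.*

*(b) Suppose that each stationary point has a neighbourhood on which $\operatorname{dist}(x,D)\le\kappa p(x)$ for some $\kappa$. Then there are finitely many restarts, (a) holds along the whole sequence, and every accumulation point is a KKT point. This applies under (S1), in which case $\{\mu^k\}$ is also bounded.*

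*(c) Under (S3), as $\varepsilon\to0$, an iterate with $E_k\le\varepsilon$ is reached after $O(\varepsilon^{-2})$ iterations and $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ applications of $T$. The constants may depend on the run.*

*Proof* (a) If there are infinitely many restarts, take the subsequence of those that are not resets, on which $q_k>0$. Otherwise take the whole sequence, on which $q_k\ge\Delta_k\to0$. In both cases $\liminf q_k\ge0$. Since $\operatorname{dist}(x^k,D)\to0$, relations (14) and (3) show that $d^k$, $q_k$ and $\langle\mu^k,g(x^k)\rangle$ tend to zero along the chosen sequence. It remains to use (9) and $p(x^k)\to0$.

(b) If there were infinitely many restarts, the iterates at some subsequence of them would converge to a stationary point. Far enough along it,

$$\tfrac12\beta_kp(x^k)<q_k\le C\operatorname{dist}(x^k,D)\le C\kappa p(x^k).$$

This forces $\beta_k<2C\kappa$, although $\beta_k\to\infty$. So the number of restarts is finite, and the proof of (a) applies to the whole sequence.

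Let $\bar x$ be an accumulation point, and let $\langle g_i'(\bar x),d\rangle\le0$ for all $i$ with $g_i(\bar x)=0$. Then $p(\bar x+td)=o(t)$ as $t\downarrow0$, so $\operatorname{dist}(\bar x+td,D)=o(t)$. Now (6) gives $\langle f'(\bar x),d\rangle\ge0$, and the Farkas lemma yields the KKT conditions.

Under (S1), put $\delta=\min_i(-g_i(\hat x))>0$. By convexity, $x+t(\hat x-x)\in D$ for $t=p(x)/(p(x)+\delta)$. Hence $\operatorname{dist}(x,D)\le\|\hat x-x\|p(x)/\delta$. Finally, $\langle\mu^k,g(x^k)\rangle$ is bounded by the equality in (14), so (15) with $y=\hat x$ bounds $\delta\|\mu^k\|_1$.

(c) We may take $\omega(t)=Lt$ in (19). Then (5) holds for all $\alpha\le\min\{1,c_1/(2L(1+m\beta_k))\}$, so $\alpha_k\ge c/\beta_k$ for some constant $c>0$.

Let $K$ be the first index with $E_K\le\varepsilon$. At a restart $k<K$ that is not a reset we have $q_k>0$. Hence $p(x^k)>\varepsilon$ and $\beta_k<2q_k/\varepsilon$. Since $\{q_k\}$ is bounded and the run has finitely many resets, $\beta_K=O(1/\varepsilon)$. The number of restarts before $K$ is therefore $J=O(\log(1/\varepsilon))$.

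By (18), each linesearch iteration $k<K$ decreases $v_k$ by at least $\sigma c\min\{1,\beta_0/2\}\,\varepsilon/\beta_k$. As $\{v_k\}$ is bounded, there are $O(\beta/\varepsilon)$ such iterations with $\beta_k=\beta$. Summing over $\beta=\beta_0,2\beta_0,\dots,\beta_K$ gives $K=O(\varepsilon^{-2})$.

By (16), the entries of the list stay in a bounded set, and the squared lengths of the moves of each entry have a uniformly bounded sum. By (17) and Step 4(b), each move before iteration $K$ has length at least a constant times $1/(J\beta_K)$. At most $J+1$ entries are created, so there are $O(J^3\beta_K^2)$ moves. □

## 3 Penalty updates alone are not sufficient

We now show that (S1) cannot be removed from [15, Theorem 1] merely by choosing $\beta_k$ differently.

**Theorem 2** *There is a problem (1), with two convex constraints and $D\ne\emptyset$, that satisfies (S2) and (S3), and there is a bounded sequence $\{x^k\}$ with a nonstationary accumulation point, such that the following holds. For each $\sigma\in(0,1)$ and all sufficiently large $k$:*

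*(i) $d^k=x^{k+1}-x^k$ solves (2) with $H_k=I$, and $0<p(x^{k+1})<p(x^k)$;*

*(ii) for every $\beta\ge0$ such that $\delta_k(\beta):=\langle f'(x^k),d^k\rangle-\beta p(x^k)\le0$, one has $\psi_\beta(x^{k+1})\le\psi_\beta(x^k)+\sigma\delta_k(\beta)$;*

*(iii) $\delta_k(\beta)\le0$ for every $\beta\ge0$ such that $\psi_\beta'(x^k;d^k)\le0$.*

Note that $\delta_k(\beta_k)\le\Delta_k$. So any method that takes $H_k=I$, chooses $\beta_k$ to make $d^k$ a descent direction, and tries $\alpha=1$ first in (5), follows this sequence when started at a late enough term. By (i), the infeasibility safeguard of [15] does not intervene. Thus the method of [15] is included.

The construction uses Whitney's idea [16] of a function that increases along an arc of critical points. We need two extension theorems. Let numbers $h(x)$ and vectors $G(x)$ be given at the points of an arbitrary set $E\subset\mathbb R^n$.

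- (E1) Suppose that $|h(y)-h(x)-\langle G(x),y-x\rangle|\le M\|y-x\|^2$ and $\|G(y)-G(x)\|\le M\|y-x\|$ for all $x,y\in E$. Then some function on $\mathbb R^n$ with Lipschitz gradient has values $h$ and gradients $G$ on $E$ (the Whitney–Glaeser theorem; see [2, Sect. 1]).
- (E2) Suppose that $h(y)-h(x)-\langle G(x),y-x\rangle\ge\frac12\|G(y)-G(x)\|^2$ for all $x,y\in E$. Then some *convex* function on $\mathbb R^n$ with Lipschitz gradient has values $h$ and gradients $G$ on $E$ [2, Theorem 2.4].

By Assouad's theorem [1], the interval $[0,1]$ with the metric $|t-t'|^{1/3}$ has a bi-Lipschitz embedding into a Euclidean space. Composing it with an inverse stereographic projection, we obtain a curve $\Gamma$ on the unit sphere of some $\mathbb R^N$, and a constant $A\ge1$, with

$$A^{-1}|t-t'|\le\|\Gamma(t)-\Gamma(t')\|^3\le A|t-t'|,\qquad t,t'\in[0,1].\tag{22}$$

We shall also use that, for unit vectors $w,w'$ and $r,r'\ge1$,

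$$\|rw-r'w'\|^2=(r-r')^2+rr'\|w-w'\|^2\ge(r-r')^2+\|w-w'\|^2.\tag{23}$$

*Proof of Theorem 2* Write $x=(u,s)\in\mathbb R^N\times\mathbb R$.

*The sequence.* For $j\ge1$ and $\rho=4^{-j}$, define $\tau_0=0$ and

$$\tau_{i+1}=\max\{t\in[0,1]\mid\|\Gamma(t)-\Gamma(\tau_i)\|\le\rho\},$$

stopping at the first index $P$ with $\tau_P=1$. By (22), $\min\{1,\tau_i+\rho^3/A\}\le\tau_{i+1}\le\tau_i+A\rho^3$. So $P$ lies between two constant multiples of $\rho^{-3}$. The $j$th *lap* is the list of pairs

$$(\tau_0,0),\dots,(\tau_{P-1},0),\ (1,4^{-j}),(1,4^{-j+1}),\dots,(1,\tfrac14),(1,1).$$

Concatenate the laps into a sequence $(t_k,s_k)$, $k\ge1$, and put $\rho_k=4^{-j}$ for $k$ in lap $j$. Then $\rho_k$ lies between two positive constant multiples of $k^{-1/3}$. Call $k$ *final* if $s_k=1$. Set

$$w^k=\Gamma(t_k),\qquad r_k=1+\rho_k+1/k\in(1,3),\qquad x^k=(r_kw^k,s_k),\qquad d^k=x^{k+1}-x^k.$$

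Along the final indices, $x^k\to\bar x:=(\Gamma(1),1)$ and $x^{k+1}\to\tilde x:=(\Gamma(0),0)$.

If $k<l$ belong to the same lap, the definition of the $\tau_i$ gives

$$\|w^{k+1}-w^k\|\le\rho_k,\qquad\|w^l-w^k\|\ge\|w^{k+1}-w^k\|,\tag{24}$$

with equality in the first relation when $t_{k+1}<1$. We claim that

$$\|x^l-x^k\|\ge\tfrac34\rho_k\quad\text{for all } l\ne k.\tag{25}$$

For different laps this follows from (23) and $|r_l-r_k|\ge|\rho_l-\rho_k|\ge\frac34\rho_k$. Within one lap, either $|s_l-s_k|\ge\rho_k$, or $s_l=s_k=0$. In the latter case $\|w^l-w^k\|\ge\rho_k$ by (24), and (23) applies again.

*The constraints.* Put $b_k=r_{k+1}$ if $k$ is final, and $b_k=r_{k+1}\langle w^k,w^{k+1}\rangle$ otherwise. In the second case $\langle w^k,w^{k+1}\rangle\ge1-\rho_k^2/2>1/2$. Hence $0<b_k\le r_{k+1}$ and $1/(2k^2)\le r_k-b_k\le3$ for all $k$.

The quantity $b_k-r_l\langle w^k,w^l\rangle$ is nonnegative for $l=k+1$, and is zero there if $k$ is not final. Moreover, for some $c>0$,

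$$b_k-r_l\langle w^k,w^l\rangle\ge c/k^2\quad\text{for all } l\ge k+2.\tag{26}$$

Indeed, if $k$ is final, the left side is at least $r_{k+1}-r_{k+2}\ge1/((k+1)(k+2))$. If $l$ is in the same lap as $k$, it is at least $\frac12(r_{k+1}-r_{k+2})$ by (24). In the remaining case it is at least

$$r_{k+1}(1-\rho_k^2/2)-r_l\ge\tfrac34\rho_k-\tfrac32\rho_k^2\ge\tfrac38\rho_k.$$

Define

$$\gamma_k=\exp(-k^2),\qquad a_k=\frac{\gamma_k}{r_k-b_k},\qquad\ell_k(u,s)=a_k(\langle w^k,u\rangle-b_k).$$

Then $\gamma_k/3\le a_k\le2k^2\gamma_k$ and $\ell_k(x^k)=\gamma_k$. We prescribe the value $\gamma_k$ and the gradient $a_k(w^k,0)$ at $x^k$. Since $k^2\gamma_k$ is decreasing, the condition in (E2) follows from

$$\gamma_l-\ell_k(x^l)\ge8\nu^4\gamma_\nu^2,\qquad\nu=\min\{k,l\},\quad k\ne l.\tag{27}$$

The left side of (27) is at least

- $\gamma_{\nu+1}$, if $l=k+1$;
- $c\gamma_\nu/(3\nu^2)$, if $l\ge k+2$, by (26);
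- $\gamma_l-3a_k\ge\gamma_\nu-6(\nu+1)^2\gamma_{\nu+1}$, if $l<k$.

Thus there is $k_0$ such that (27) holds for $k,l\ge k_0$. From now on $k\ge k_0$. By (E2), there is a convex function $g_1$ with Lipschitz gradient whose linearization at each $x^k$ is $\ell_k$. Let $g_2(x)=\|x\|^2-10$. Then $g_2(x^k)<0$ and $p(x^k)=\gamma_k\downarrow0$. So $D$ is compact and contains $\bar x$ and $\tilde x$.

*The objective.* By (22) and (23), $|t-t'|\le2A\|r\Gamma(t)-r'\Gamma(t')\|^2$ for $r,r'\ge1$. Hence (E1) gives a function $\varphi$ on $\mathbb R^N$ with Lipschitz gradient such that

$$\varphi(r\Gamma(t))=20t,\qquad\varphi'(r\Gamma(t))=0\qquad(1\le r\le3,\ 0\le t\le1).$$

Take a smooth function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$, and put

$$F(x)=\chi(s)\big(\varphi(u)-\tfrac32\|x\|^2\big)+(1-\chi(s))\big(10+\tfrac12\|x-\tilde x\|^2\big).$$

Then $F'(x^k)=x^k-\tilde x$ for final $k$, and $F'(x^k)=-3x^k$ otherwise. We correct these gradients by the vectors

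$$e^k=\begin{cases}-d^k,&s_k=0,\\ -d^k+(0,3s_k)=((r_k-r_{k+1})\Gamma(1),0),&0<s_k<1,\\ \tilde x-x^{k+1}=((1-r_{k+1})\Gamma(0),0),&s_k=1.\end{cases}$$

In the first two cases $\|e^k\|\le\|d^k\|$. In all three, $\|e^k\|=O(\rho_k)$, by (24) and $1/k=O(\rho_k)$. By (25), the values $0$ and the vectors $e^k$ at the points $x^k$ satisfy the conditions of (E1). Let $\Phi$ be the resulting extension, and put $f=F+\Phi$. Then (S3) holds, $f(x^k)=F(x^k)$, and

$$f'(x^k)+d^k=\begin{cases}0,&k\text{ final},\\-3r_k(w^k,0),&\text{otherwise.}\end{cases}\tag{28}$$

Passing to the limit along final indices gives $f'(\bar x)=\bar x-\tilde x$. Thus $\langle f'(\bar x),\tilde x-\bar x\rangle<0$, and the accumulation point $\bar x$ is not stationary.

*Proof of (i) and (iii).* The direction $d^k$ is feasible in (2), since $\ell_k(x^{k+1})\le0$ and the convex function $g_2$ is negative at $x^{k+1}$. If $k$ is not final, then $\ell_k(x^{k+1})=0$, and (28) gives (9) and (10) with $\mu^k=(3r_k/a_k,0)$. In this case $\psi_\beta'(x^k;d^k)=\delta_k(\beta)$. If $k$ is final, (9) and (10) hold with $\mu^k=0$, and $\delta_k(\beta)\le-\|d^k\|^2$ for every $\beta\ge0$.

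*Proof of (ii).* We first show that, for all large $k$,

$$f(x^{k+1})-f(x^k)\le\langle f'(x^k),d^k\rangle-\tfrac14\|d^k\|^2.\tag{29}$$

If neither $k$ nor $k+1$ is final, the left side equals

$$20(t_{k+1}-t_k)+\langle f'(x^k)-e^k,d^k\rangle-\tfrac32\|d^k\|^2\le20A\rho_k^3+\langle f'(x^k),d^k\rangle-\tfrac12\|d^k\|^2,$$

and (29) follows from (25). For the other two cases, note that $1\le\|\bar x-\tilde x\|^2\le5$. If $k+1$ is final, then $s_k=\frac14$. The left side of (29) has a limit of at most $12.5-(20-\frac{51}{32})<-5$, while by (28) the right side tends to $-\frac54\cdot\frac9{16}>-1$. If $k$ is final, the left side has a limit of at most $-1.5-10.5=-12$, while the right side has a limit of at least $-\frac{25}4$. This proves (29).

Finally, let $\eta_k=\gamma_{k+1}/\gamma_k=\exp(-2k-1)$. By (29),

$$\psi_\beta(x^{k+1})-\psi_\beta(x^k)\le(1-\eta_k)\delta_k(\beta)+\eta_k\langle f'(x^k),d^k\rangle-\tfrac14\|d^k\|^2.$$

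The gradients $f'(x^k)$ are bounded, $\|d^k\|\ge\frac34\rho_k$, and $\eta_k=o(\rho_k)$. So for all large $k$, independently of $\beta$, the last two terms have a nonpositive sum and $1-\eta_k\ge\sigma$. This gives (ii). □

On this problem Algorithm 1 has only stationary accumulation points, by Theorem 1. Some device beyond the penalty update is therefore necessary, and the restarts are sufficient. We do not know whether a list of bounded length would also suffice.
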